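# Robust Losses with the Wilks Phenomenon: A Heat-Equation Characterization and Inference for Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the partially linear model, the likelihood ratio statistic based on the quadratic loss with a fitted variance is asymptotically $\chi^2$ even for non-normal errors. Its usual robust counterparts have limits that depend on the error law. We determine which losses behave like the quadratic loss. For a smooth loss $\rho$ with one fitted tuning parameter, in a linear model with i.i.d. errors, the limit is $\chi^2$ for all regular error laws if and only if $e^{-\rho}$ solves the heat equation, up to a change of time and origin. This class contains losses with bounded score. After integrating out the nonparametric component, we prove Wilks and Bernstein–von Mises theorems for such losses, with no sandwich correction. The nuisance dimension may be proportional to the sample size, and the error vector may be deterministic. We require the covariates of interest to be conditionally independent across observations, with means near the nuisance space and covariances in the fitted variance model. The fitted variance must be interior and identified, and the information nondegenerate. Nonconvex losses also require a block structure and local maximization. For a Cauchy–normal loss with small Cauchy scale, regression functions of bounded variation and i.i.d. errors with any density, the conditions on the variance model and its fit are not needed.

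**Keywords:** Bernstein–von Mises theorem; heat equation; integrated likelihood; likelihood ratio test; misspecification; robust inference; semiparametric model

## 1. Introduction

The partially linear model (PLM) relates a response to covariates $X_i\in\mathbb R^d$ and $T_i$ through

$$Y_i=X_i^T\beta_{\rm o}+\eta^{\rm o}(T_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the function $\eta^{\rm o}$ and the error law are unknown. A basic task is to test

$$H_0:\mathrm A\beta_{\rm o}=g_0, \tag{2}$$

for a $k\times d$ matrix $\mathrm A$ of rank $k$. Fan and Huang [1] showed that the profile likelihood ratio statistic based on the quadratic loss is asymptotically $\chi^2_k$, whether or not the errors are normal. Such freedom from nuisance quantities is called the Wilks phenomenon [2].

Zhang and Zhang [3] replaced the quadratic loss by a robust Bregman divergence (robust-BD). Their likelihood ratio-type statistic has a weighted $\chi^2$ limit with unknown weights, and it is no longer equivalent to the Wald statistic. They therefore favored the Wald test, and left the choice of loss open. This paper asks whether robustness forces the loss of the Wilks phenomenon, and which losses retain it.

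Existing results leave three gaps. (i) Weighted $\chi^2$ limits are the rule for robust or misspecified likelihoods [4,5], and posterior distributions are miscalibrated for the same reason [6]. The standard remedies correct the statistic using estimated sandwich quantities [7,8], or replace it by another statistic [9]. They do not identify the criteria that need no correction. (ii) When the nuisance dimension is proportional to $n$, the classical variance formula fails [10], and even the correctly specified logistic likelihood ratio must be rescaled [11]. Bellec, Shen and Zhang [12] obtain robust inference in this regime for Gaussian designs and strongly convex penalties, through bias and trace corrections. (iii) Least-squares tests can draw their validity from either the errors or the covariates [13,14]. We know of no corresponding result for an uncorrected likelihood ratio with bounded score.

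Our main results are as follows.

- Theorem 1 characterizes the smooth loss families that have the Wilks phenomenon for all regular i.i.d. error laws. With one fitted parameter, they are the Gaussian convolutions whose variance is being fitted. Corollary 1 lists the symmetric scale-equivariant ones. See Section 2.
- For these losses, fitting the variance makes the information identity of the integrated criterion hold exactly, in finite samples. This requires an interior fit and a variance model that spans the conditional covariances of the $X_i$. See Section 3.
- Theorems 2–4 give asymptotic normality, a calibrated posterior, the $\chi^2$ limit and equivalence with the Wald test, under the conditions summarized in Section 4. No distribution is assumed for the errors, the covariates need not be Gaussian, and $\eta^{\rm o}$ need not be estimated consistently. See Sections 4 and 5.
- Theorem 5 verifies the conditions for testing a simple hypothesis with a convex loss and any nuisance space of dimension at most $\kappa n$, $\kappa<1$. Theorem 6 treats a redescending loss, maximized locally, and needs no moments of the errors. See Section 6.

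Several ingredients have precedents. Chesher [15] observed that the score for the variance of a random parameter is the information matrix test statistic. We use the same identity to enforce the information equality, by fitting that variance. The equality also holds for the score-matching loss of [16], which is constructed from the error law in a separate step. Drawing the randomness from the covariates of interest appears in [17,18], and integrating out linear nuisance parameters underlies restricted maximum likelihood [19].

Section 7 discusses limitations. Appendix A contains the conditions and the proofs.

## 2. Losses with the Wilks Phenomenon

This section works in the smallest PLM, where $\eta^{\rm o}$ is constant. The criteria of Section 3 carry the resulting losses over to general $\eta^{\rm o}$.

### 2.1. Likelihood Ratio-Type Statistic with a Fitted Loss

Absorb the constant into the errors. Let the $\epsilon_i$ be i.i.d. with law $P$ and independent of the $X_i$. Let the $X_i$ be i.i.d. and bounded, with nonsingular covariance.

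Let $\rho(e;\lambda)$ be three times continuously differentiable on $\mathbb R\times\mathcal U$, where $\mathcal U\subseteq\mathbb R^L$ is open. Primes denote derivatives in $e$. Put $J_n=\sum_i\rho(Y_i-X_i^T\beta-\mu;\lambda)$ and

$$\Lambda_n=2\Big\{\min_{\mathrm A\beta=g_0,\,\mu,\,\lambda}J_n-\min_{\beta,\,\mu,\,\lambda}J_n\Big\}. \tag{3}$$

The quadratic case is $\rho(e;\lambda)=e^2/(2\lambda)+\frac12\log\lambda$.

We call $(P,\mu,\lambda)$ a *regular triple* if:

- $P$ has a positive continuous density;
- the derivatives of $\rho(\epsilon-\mu;\lambda)$ in $(\mu,\lambda)$ of orders one to three have a square-integrable envelope on a neighborhood of $(\mu,\lambda)$;
- the expected gradient is zero and the expected Hessian is positive definite.

The minima in (3) are taken over a small fixed neighborhood of $(\beta_{\rm o},\mu,\lambda)$. Under $H_0$, the classical expansion gives

$$\Lambda_n\xrightarrow{\mathcal D}\frac{\mathrm E\{\rho'(\epsilon-\mu;\lambda)^2\}}{\mathrm E\{\rho''(\epsilon-\mu;\lambda)\}}\,\chi^2_k. \tag{4}$$

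We say that $\rho$ has the *Wilks phenomenon with constant $C_0>0$* if the factor in (4) equals $C_0$ for every regular triple. The loss $\rho/C_0$ then has constant one.

### 2.2. Characterization

Write $\varphi_\tau$ for the $N(0,\tau)$ density.

**Theorem 1** (Characterization)**.** *Suppose that every $\lambda\in\mathcal U$ belongs to some regular triple, and put $p=\exp(-\rho/C_0)$.*

(i) *The loss has the Wilks phenomenon with constant $C_0$ if and only if there are $a(\lambda)\in\mathbb R^L$ and $b(\lambda)\in\mathbb R$ such that*

$$p''=a(\lambda)^T\partial_\lambda p+b(\lambda)\,p'\quad\text{on }\mathbb R\times\mathcal U. \tag{5}$$

(ii) *If $\mathcal U$ is an interval, this holds if and only if*

$$p(e;\lambda)=\int\varphi_{\tau(\lambda)}\{e-m(\lambda)-u\}\,\nu(du) \tag{6}$$

*for a positive measure $\nu$ and continuously differentiable functions $m$ and $\tau>0$, with $d\tau/d\lambda\ne0$.*

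The proof also shows that no loss without a fitted parameter qualifies. Since (6) is analytic in $e$, no smooth one-parameter family with exactly linear or constant tails qualifies either. The quadratic loss corresponds to a point mass $\nu$. Laplace and Cauchy measures $\nu$ give bounded scores.

**Corollary 1** (Scale-equivariant losses)**.** *Let $\rho(e;\sigma)=\rho_*(e/\sigma)+\log\sigma$, where $\rho_*\in C^3$ is even and bounded below. Then $\rho$ admits a regular triple and has the Wilks phenomenon with constant $C_0$ if and only if $C_0\ge1$ and, up to an additive constant and a rescaling of $x$,*

$$\rho_*(x)=-C_0\log{}_1F_1\Big(\frac1{2C_0};\frac12;-\frac{x^2}2\Big).$$

*For $C_0=1$, this is the quadratic loss. For $C_0>1$, the score $\rho_*'$ is bounded and $\rho_*(x)\sim\log|x|$ as $|x|\to\infty$.*

Thus the normal likelihood is the only smooth, bounded, symmetric location–scale likelihood whose ratio statistic is $\chi^2_k$ for all regular error laws.

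## 3. Heat Losses and the Integrated Criterion

### 3.1. Heat Losses

Let $\rho_0(y,\theta)$ be a loss for the response $y$ at the linear predictor $\theta$. Motivated by (6), define its *heat loss*

$$\rho_\tau(y,\theta)=-\log\mathrm E\exp\{-\rho_0(y,\theta+\sqrt\tau Z)\},\qquad Z\sim N(0,1).$$

Any bound on the score of $\rho_0$ also bounds the score of $\rho_\tau$.

Observation $i$ receives the variance $z_i^T\lambda$. Here $z_i\in\mathbb R^L$ is a known function of $T_i$, and $\lambda$ ranges over a compact set $\mathcal L$. The basic choice is $z_i\equiv1$.

### 3.2. Estimator of $\beta_{\rm o}$

Represent $(\eta^{\rm o}(T_i))_{i\le n}$ by a vector $s\in\mathbb R^n$ carrying a measure $\pi_n$. The main example is Lebesgue measure on a subspace $S_n$, spanned by splines or by additional covariates. Define

$$\ell_n(\beta,\lambda)=\log\int\exp\Big\{-\sum_{i=1}^n\rho_{z_i^T\lambda}(Y_i,X_i^T\beta+s_i)\Big\}\,\pi_n(ds), \tag{7}$$

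and let $(\widehat\beta,\widehat\lambda)$ maximize $\ell_n$ over a compact set $\mathcal B\times\mathcal L$.

Integration matters even for the quadratic loss. If $\dim S_n/n\to\kappa$ and the errors are normal, maximizing over $s$ gives the limit $\chi^2_k/(1-\kappa)$, whereas integrating gives $\chi^2_k$.

### 3.3. An Exact Information Identity

Define, for $r\in\mathbb R^n$,

$$f_\lambda(r)=\log\int\exp\Big\{-\sum_i\rho_{z_i^T\lambda}(Y_i,X_i^T\beta_{\rm o}+r_i+s_i)\Big\}\,\pi_n(ds).$$

Then $\ell_n(\beta_{\rm o}+b,\lambda)=f_\lambda(\mathbf Xb)$, where $\mathbf X$ is the design matrix.

We condition on a $\sigma$-field $\mathcal F_n$ that determines $f_\lambda$ and under which the $X_i$ are independent, with means $\bar x_i$ and covariances $\Sigma_i$. There are two main cases, both with independent pairs $(X_i,T_i)$.

- In (1), take a loss depending on $y-\theta$, and let $\mathcal F_n$ be generated by the $T_i$ and $\epsilon_i$. It suffices that the error vector be independent of $\mathbf X$ given the $T_i$.
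- For a general link $F$, take for example a robust-BD loss $\rho_0(y,\theta)=\rho_q(y,F^{-1}(\theta))$ from [3]. Under the no-effect hypothesis that the responses are independent of $\mathbf X$ given the $T_i$, set $\beta_{\rm o}=0$ and let $\mathcal F_n$ be generated by the $T_i$ and $Y_i$.

With $V_i=X_i-\bar x_i$ and $\partial_i=\partial/\partial r_i$, put

$$\Delta_n(\lambda)=\frac1{\sqrt n}\sum_i\partial_if_\lambda(0)V_i,\quad 
\Omega_n(\lambda)=\frac1n\sum_i\{\partial_if_\lambda(0)\}^2\Sigma_i,\quad 
H_n(\lambda)=-\frac1n\sum_i\partial_i^2f_\lambda(0)\Sigma_i.$$

These play the roles of the score, its covariance and the curvature. Let $\xi_i=\partial_i^2f_\lambda+(\partial_if_\lambda)^2$. The heat equation for $e^{f_\lambda}$ and the definitions above give

$$\partial_\lambda f_\lambda=\frac12\sum_i\xi_iz_i,\qquad \Omega_n(\lambda)-H_n(\lambda)=\frac1n\sum_i\xi_i(0)\Sigma_i. \tag{8}$$

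Let $\lambda_n$ be an $\mathcal F_n$-measurable maximizer of $\ell_n(\beta_{\rm o},\cdot)$. If $\lambda_n$ is interior and $\Sigma_i$ is linear in $z_i$, then (8) yields

$$H_n:=H_n(\lambda_n)=\Omega_n(\lambda_n). \tag{9}$$

The reason is simple. Moving $\beta$ away from $\beta_{\rm o}$ adds the independent noise $V_i^Tb$ to the predictors. To second order, its average effect on $e^{\ell_n}$ is that of increasing the variance, and at the fitted variance this effect vanishes.

## 4. Asymptotic Property of the Estimator

The following conditions are stated precisely in Appendix A.

- **Condition A** requires the conditional structure of Section 3.3, bounded moments of order $2L+4$ for $V_i$, and means $\bar x_i$ that are nearly absorbed by the nuisance space.
- **Condition B** requires a bounded score. In addition, either the loss is convex and $\pi_n$ is log-concave, or the loss is smooth and $\pi_n$ factorizes over blocks of bounded size. In the second case, $\mathcal B$ is a small fixed neighborhood of $\beta_{\rm o}$.
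- **Condition C** requires that $\Sigma_i$ be linear in $z_i$ (C1), that $\lambda_n$ be interior with nondegenerate information (C2), and that the maximum at $\lambda_n$ be well separated (C3).

All limits hold conditionally on $\mathcal F_n$, in probability, and hence also unconditionally.

**Theorem 2** (Normality and calibration of the posterior)**.** *Assume Conditions A, B and C.*

(i) *$\sqrt n\,H_n^{1/2}(\widehat\beta-\beta_{\rm o})\xrightarrow{\mathcal D}N(0,\mathbf I_d)$.*

(ii) *Form a posterior from $e^{\ell_n}$ and a fixed positive continuous prior density on $\mathcal B\times\mathcal L$. The total variation distance between the posterior law of $\sqrt n(\beta-\widehat\beta)$ and $N(0,H_n^{-1})$ tends to zero in probability.*

The two covariance matrices agree. The usual credible intervals therefore have the correct asymptotic coverage, although the working error law and the working model for $\eta^{\rm o}$ may both be wrong.

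## 5. Robust Inference for $\beta_{\rm o}$

### 5.1. Likelihood Ratio-Type and Wald-Type Tests

From now on, let

$$\Lambda_n=2\Big\{\max_{\beta,\,\lambda}\ell_n-\max_{\mathrm A\beta=g_0,\,\lambda}\ell_n\Big\},\qquad 
W_n=n(\mathrm A\widehat\beta-g_0)^T(\mathrm A\widehat H^{-1}\mathrm A^T)^{-1}(\mathrm A\widehat\beta-g_0).$$

Here $-\widehat H$ is the matrix of second differences of $\ell_n(\cdot,\widehat\lambda)$ at $\widehat\beta$, with step $n^{-1/2}$ in each coordinate. Neither statistic uses an estimate of the score covariance.

**Theorem 3** (Wilks phenomenon and local power)**.** *Assume Conditions A, B and C, and let $\mathrm A\beta_{\rm o}-g_0=h/\sqrt n$ for a fixed $h\in\mathbb R^k$. Then $\Lambda_n-W_n\xrightarrow{\rm P}0$, and*

$$\sup_x\big|\mathrm P(\Lambda_n\le x\mid\mathcal F_n)-G_k(x;\zeta_n)\big|\xrightarrow{\rm P}0,\qquad \zeta_n=h^T(\mathrm AH_n^{-1}\mathrm A^T)^{-1}h,$$

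*where $G_k(\cdot;\zeta)$ is the $\chi^2_k$ distribution function with noncentrality $\zeta$. In particular, $\Lambda_n\xrightarrow{\mathcal D}\chi^2_k$ under $H_0$.*

### 5.2. Variance Fitted under the Null

For a simple hypothesis, the separation condition can be dropped.

**Theorem 4** (Simple hypotheses)**.** *Assume Conditions A, B, C1 and C2. Under $H_0:\beta_{\rm o}=g_0$, so that $\lambda_n$ is the observable maximizer of $\ell_n(g_0,\cdot)$,*

$$2\Big\{\max_\beta\ell_n(\beta,\lambda_n)-\ell_n(g_0,\lambda_n)\Big\}\xrightarrow{\mathcal D}\chi^2_d.$$

**Remark 1.** Suppose that $z_i\equiv1$, $\Sigma_i\equiv\Sigma$, and $\lambda_n$ is the left endpoint of $\mathcal L$, with the other conditions unchanged. Then (8) gives $\Omega_n(\lambda_n)\preceq H_n(\lambda_n)$, and the same proofs show that the tests are asymptotically conservative.

## 6. Two Explicit Losses

Consider model (1), with $R_i=\eta^{\rm o}(T_i)+\epsilon_i$ and $R=(R_1,\dots,R_n)^T$. Take $z_i\equiv1$, and let $\pi_n$ be Lebesgue measure on a subspace $S_n$ determined by the $T_i$. Write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms.

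### 6.1. The Laplace–Normal Loss

Let $\rho_0(y,\theta)=\omega|y-\theta|$. Its heat loss is a smooth convex analogue of Huber's loss.

**Theorem 5** (Proportional nuisance dimension)**.** *Assume Condition A, $\Sigma_i\equiv\Sigma\succeq\mathbf I_d/K$, and $\dim S_n\le\kappa n$ with $\kappa<1$. Suppose that, for constants $a_1,a_2>0$ and with probability tending to one,*

$$\min_{s\in S_n}|R-s|_1\ge a_1n,\qquad R\in S_n+R^{(1)}+R^{(2)}\ \text{ with }\ |R^{(1)}|^2\le a_2n,\ \ |R^{(2)}|_1\le a_1n/8. \tag{10}$$

(i) *Take $\omega$ sufficiently large, and then $\mathcal L=[48/\{(1-\kappa)\omega^2\},\tau_+]$ with $\tau_+$ sufficiently large. Then Conditions B, C1 and C2 hold, and $H_n\succeq(1-\kappa)\Sigma/(2\lambda_n)$. Hence Theorem 4 applies, and Theorems 2 and 3 apply whenever C3 holds.*

(ii) *Assumption (10) holds if the errors are i.i.d., independent of the covariates, with a bounded density and a finite mean, and either $\eta^{\rm o}$ is bounded or $(\eta^{\rm o}(T_i))_i\in S_n$.*

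This covers linear models with Gaussian designs, $\kappa n$ nuisance coefficients and asymmetric errors of infinite variance.

### 6.2. The Cauchy–Normal Loss

Let $\rho_0(y,\theta)=\log\{\gamma^2+(y-\theta)^2\}$ and $\mathcal L=[0,\tau_+]$. Sort the observations by $T_i\in[0,1]$ and group them into consecutive blocks of a fixed size $M\ge2$, discarding any remainder. Let $S_n$ consist of the vectors that are constant on blocks. Then (7) involves only one-dimensional integrals over the block levels.

**Theorem 6** (No moment assumptions on the errors)**.**

(i) *Assume Condition A and $\Sigma_i\equiv\Sigma\succeq\mathbf I_d/K$. Suppose that, in at least three quarters of the blocks, all differences $|R_i-R_j|$, $i\ne j$, lie in a fixed interval $[a_1,a_2]\subset(0,\infty)$. The remaining errors are arbitrary. For $\gamma$ sufficiently small, then $\tau_+$ sufficiently large and $\mathcal B$ sufficiently small, Conditions B, C1 and C2 hold. Hence Theorem 4 applies.*

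(ii) *Let $(X_i,T_i)$ be i.i.d., with $\mathrm E(|X|^6\mid T)\le K$ and $\operatorname{var}(X\mid T)\succeq\mathbf I_d/K$. Let $\mathrm E(X\mid T=t)$ and $\eta^{\rm o}(t)$ have bounded variation. Let the errors be i.i.d., independent of the covariates, with any density. For $\gamma$ sufficiently small, then $\tau_+$ sufficiently large and $\mathcal B$ sufficiently small, the conclusions of Theorems 2 and 3 hold without Condition C.*

In (ii), $\operatorname{var}(X\mid T)$ need not be constant or modeled. The bound on $\gamma$ depends only on $M$ and the error law.

## 7. Discussion

The contrast between [1] and [3] does not come from bounding the score. The normal likelihood is calibrated because fitting its variance is a step along the heat flow, and robust losses can be built with the same property.

The results have limits. They treat outlying errors that are independent of $X$ given $T$, and they do not downweight leverage points. For nonlinear links, they cover only the no-effect hypothesis. For nonconvex losses, they concern local maximizers. Condition C3 remains an assumption for the fully profiled statistic in Theorem 5, and we make no claim of efficiency.

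It would be useful to treat errors whose scale depends on $X$, and to test hypotheses about $\eta^{\rm o}$ with the same losses.

## Appendix A. Proofs of Main Results

**Notation:** The dimensions $d,L$ and the parameter $\beta_{\rm o}$ are fixed. The letters $K,C,c$ denote positive constants independent of $n$, and $C,c$ may change between occurrences. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Conditions on $\mathcal F_n$-measurable quantities are required to hold with probability tending to one. By conditioning and passing to subsequences, we may treat these quantities as deterministic in Lemmas A1–A3 and Theorems 2–4.

**Condition A:**

- A1. The $z_i$, $\pi_n$ and the functions $\theta\mapsto\rho_0(Y_i,X_i^T\beta_{\rm o}+\theta)$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the $X_i$ are independent and $\mathrm E(|V_i|^{2L+4}\mid\mathcal F_n)\le K$.
- A2. The measure $\pi_n$ is invariant under translations by a subspace $S_n$. Each column of $(\bar x_1,\dots,\bar x_n)^T$ is within $\ell_1$-distance $o(\sqrt n)$ of $S_n$.

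**Condition B:** The sets $\mathcal B$ and $\mathcal L$ are fixed, compact and convex with nonempty interiors, and $\beta_{\rm o}$ is interior to $\mathcal B$. Also $|z_i|\le K$, $z_i^T\lambda\ge0$ on $\mathcal L$, and (7) is finite. One of the following holds.

- B1. The function $\rho_0(y,\cdot)$ is convex and $K$-Lipschitz, $\pi_n$ has a log-concave density on a subspace, and $z_i^T\lambda\ge1/K$ on $\mathcal L$.
- B2. The first three derivatives of $\rho_0(y,\cdot)$ are bounded by $K$, and $\pi_n$ is a product over blocks of at most $K$ indices. The diameter of $\mathcal B$ is below a positive constant determined by the constants in Conditions A–C.

**Condition C:**

- C1. $\Sigma_i=\sum_{l=1}^Lz_{il}\Gamma_l$ for some matrices $\Gamma_l$.
- C2. The point $\lambda_n$ is interior to $\mathcal L$, and $\Omega_n(\lambda_n)\succeq\mathbf I_d/K$.
- C3. For every $\delta>0$ there is $c_\delta>0$ such that $\ell_n(\beta_{\rm o},\lambda)\le\ell_n(\beta_{\rm o},\lambda_n)-c_\delta n$ whenever $|\lambda-\lambda_n|\ge\delta$.

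We use three published results.

- **Widder's theorem** [20]. A nonnegative classical solution of $\partial_\tau u=\frac12\partial_x^2u$ on $\mathbb R\times(0,\tau_1)$, $\tau_1\le\infty$, equals $\nu*\varphi_\tau$ for a nonnegative measure $\nu$.
- **The Prékopa and Brascamp–Lieb theorems** [21]. Marginals of log-concave functions are log-concave. Under a density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, we have $\operatorname{var}(g)\le\mathrm E\{\nabla g^T(\nabla^2\Phi)^{-1}\nabla g\}$. In particular, $\operatorname{var}(g)\le K\,\mathrm E|\nabla g|^2$ if $\Phi(w)-|w|^2/(2K)$ is convex.
- **The moment Efron–Stein inequality** [22]. Let $D$ be a function of independent variables, and obtain $D^{(i)}$ by resampling the $i$-th variable. For $q\ge2$, $\|D-\mathrm ED\|_q\le C_q\|\{\sum_i(D-D^{(i)})^2\}^{1/2}\|_q$.

**Proof of Theorem 1.** Center the $X_i$, which only reparametrizes $\mu$. By independence, the expected Hessian is block diagonal between $\beta$ and $(\mu,\lambda)$. Its $\beta$-block is $\mathrm E(\rho'')\operatorname{var}(X)$, and the $\beta$-score has covariance $\mathrm E(\rho'^2)\operatorname{var}(X)$. The standard quadratic expansion [4,23] gives (4). Since

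$$p''/p=(\rho'^2-C_0\rho'')/C_0^2,$$

the factor in (4) equals $C_0$ exactly when $\mathrm E(p''/p)=0$.

For Part (i), a regular triple satisfies $\mathrm E(p'/p)=0$ and $\mathrm E(\partial_\lambda p/p)=0$. Thus (5) is sufficient.

Necessity uses a perturbation argument of the kind behind Osband's principle [24]. Fix a regular triple and evaluate all functions at $(e-\mu;\lambda)$. Let $v$ be continuous, compactly supported, and orthogonal under Lebesgue measure to $1$, $p'/p$ and the components of $\partial_\lambda p/p$. Adding a small multiple of $v$ to the density of $P$ gives another regular triple with the same $(\mu,\lambda)$. Hence $\int v\,p''/p=0$.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Therefore

$$p''/p=a_0+a^T\partial_\lambda p/p+b\,p'/p.$$

Taking expectations under $P$ gives $a_0=0$, which proves (5).

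For Part (ii), differentiating (6) gives (5). For the converse, note first that $p''$ cannot be a multiple of $p'$ at any $\lambda$. Otherwise $p'$ would have constant sign, and $\mathrm E(p'/p)=0$ would force $p'\equiv0$, contradicting $\mathrm E\rho''>0$. It follows from (5) that $a(\lambda)\ne0$ and that $\partial_\lambda p$ and $p'$ are linearly independent. Solving (5) at two suitable values of $e$ shows that $a$ and $b$ are continuous.

Define $\tau$ and $m$ by $d\tau/d\lambda=2/a$ and $dm/d\lambda=b/a$. By (5), the function

$$u(x,\tau(\lambda))=p(x+m(\lambda);\lambda)$$

solves $\partial_\tau u=\frac12\partial_x^2u$ on $\mathbb R\times\tau(\mathcal U)$. For $\tau_0<\tau$ in $\tau(\mathcal U)$, Widder's theorem represents $u(\cdot,\tau)$ as a convolution with $\varphi_{\tau-\tau_0}$. Hence $\partial_x^2\log u\ge-1/(\tau-\tau_0)$.

If $\tau(\mathcal U)$ were unbounded below, this would give $\rho''\le0$, contradicting regularity. We may therefore shift $\tau$ so that its infimum is zero. Widder's theorem now gives (6). □

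**Proof of Corollary 1.** Put $\alpha=1/C_0$ and $g=e^{-\alpha\rho_*}$. By scaling, a regular triple at one $\sigma$ gives one at every $\sigma$. Equation (5) becomes

$$g''=-a(\alpha g+xg')+bg'.$$

Parity gives $b=0$. If $a=0$, then $g$ is constant. If $a<0$, then $g$ is increasing and convex on $(0,\infty)$, hence unbounded. Both cases are excluded, so we rescale to $a=1$. The even solution with $g(0)=1$ is

$$g(x)={}_1F_1(\tfrac\alpha2;\tfrac12;-\tfrac{x^2}2)=e^{-x^2/2}\,{}_1F_1(\tfrac{1-\alpha}2;\tfrac12;\tfrac{x^2}2).$$

It is positive for $\alpha\le1$. For $\alpha>1$, the function $v=e^{x^2/2}g$ satisfies $(e^{-x^2/2}v')'=(1-\alpha)g$. Positivity of $g$ would then force $v\to-\infty$, a contradiction. For $\alpha<1$, the standard asymptotics $g(x)\sim c|x|^{-\alpha}$ and $g'(x)=O(|x|^{-\alpha-1})$ give the last assertion.

It remains to exhibit a regular triple when $\alpha\le1$. At the first positive zero $x_0$ of $g''$, we have $x_0\rho_*'(x_0)=1$ and $\rho_*''(x_0)>0$. The uniform law on $\{\pm x_0\}$ thus has zero expected gradient and positive definite expected Hessian at $(\mu,\sigma)=(0,1)$. Convolve this law with a narrow normal density and apply the implicit function theorem. □

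**Lemma A1.** *Under Condition B, for all $r,w\in\mathbb R^n$ and $\lambda,\lambda'\in\mathcal L$,*

$$|\partial_if_\lambda|\le C,\qquad\|\nabla^2f_\lambda\|_{\rm op}\le C,\qquad\Big|\nabla\sum_iw_i\partial_i^2f_\lambda\Big|\le C|w|, \tag{A1}$$

$$|\partial_\lambda f_\lambda|\le Cn,\qquad|\nabla f_\lambda-\nabla f_{\lambda'}|\le C\sqrt n\,|\lambda-\lambda'|. \tag{A2}$$

*Under B1, $f_\lambda$ is concave.*

**Proof.** Assume B1, and let $\mathsf D=\operatorname{diag}(z_i^T\lambda)$. Then $e^{f_\lambda}$ is the convolution of the $N(0,\mathsf D)$ density with the function $F_0(r)$ obtained by setting all variances to zero. By Prékopa's theorem, $F_0$ and $e^{f_\lambda}$ are log-concave. The logarithm of $F_0$ is $K$-Lipschitz in each coordinate, and convolution preserves this property. This gives the first bound.

The derivatives of $f_\lambda(r)+r^T\mathsf D^{-1}r/2$ are the cumulants of a vector $U$ with density proportional to

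$$\exp(r^Tu-u^T\mathsf Du/2)\,F_0(\mathsf Du).$$

Since $\mathsf D\succeq\mathbf I/K$, this law satisfies $\operatorname{var}\{g(U)\}\le K\,\mathrm E|\nabla g(U)|^2$. Hence $\operatorname{cov}(U)\preceq K\mathbf I$, and $\nabla^2f_\lambda=\operatorname{cov}(U)-\mathsf D^{-1}$ is bounded. For a unit vector $v$,

$$v^T\nabla\sum_iw_i\partial_i^2f_\lambda=\operatorname{cov}\Big\{v^TU,\sum_iw_i(U_i-\mathrm EU_i)^2\Big\}.$$

The two variances are at most $K$ and $4K^2|w|^2$. This proves (A1) under B1.

Under B2, the first three derivatives of $e^{-\rho_0}$ are bounded in absolute value by $Ce^{-\rho_0}$. Convolution and integration preserve such bounds. Thus $f_\lambda$ is a sum over blocks of bounded size, and each summand has bounded derivatives of orders one to three. This gives (A1).

In both cases, (A1) implies $|\xi_i|\le C$ and $|\nabla\sum_iw_i\xi_i|\le C|w|$. Now (A2) follows from (8). □

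Write $G_n(b,\lambda)=\ell_n(\beta_{\rm o}+b,\lambda)-\ell_n(\beta_{\rm o},\lambda)$.

**Lemma A2.** *Under Conditions A and B, uniformly over $|b|\le1$ and $\lambda\in\mathcal L$,*

$$\Big|G_n(b,\lambda)-\sqrt n\,b^T\Delta_n(\lambda)+\frac n2b^TH_n(\lambda)b\Big|\le Cn|b|^3+o_{\rm P}(1)(1+n|b|^2). \tag{A3}$$

*Moreover, $H_n(\lambda)$ is bounded, $\|H_n(\lambda)-H_n(\lambda')\|_{\rm op}\le C|\lambda-\lambda'|^{1/2}$, $\sup_\lambda|\Delta_n(\lambda)|=O_{\rm P}(1)$, and $\Delta_n$ is stochastically equicontinuous.*

**Proof.** Put $x_i=V_i^Tb$, $x=(x_i)_{i\le n}$ and $\sigma_i^2=b^T\Sigma_ib$. The function $f_\lambda$ is invariant under translations by $S_n$. Condition A2 and (A1) therefore give

$$|f_\lambda(\mathbf Xb)-f_\lambda(x)|\le o(\sqrt n)|b|=o(1)(1+n|b|^2).$$

It suffices to study $D(b,\lambda)=f_\lambda(x)-f_\lambda(0)-x^T\nabla f_\lambda(0)$.

*Step 1: the mean.* We have $\mathrm ED=\int_0^1\sum_i\mathrm E\{x_i\,\partial_if_\lambda(tx)\}\,dt$. Expand in the $i$-th coordinate around zero. Independence, $\mathrm Ex_i=0$ and $|\partial_i^3f_\lambda|\le C$ give

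$$\mathrm E\{x_i\,\partial_if_\lambda(tx)\}=t\sigma_i^2\,\mathrm E\,\partial_i^2f_\lambda(tx)+O(|b|^3).$$

Apply the last bound in (A1) with $w_i=\sigma_i^2$. Since $|w|\le C\sqrt n|b|^2$ and $\mathrm E|x|\le C\sqrt n|b|$,

$$\mathrm E\Big|\sum_i\sigma_i^2\{\partial_i^2f_\lambda(tx)-\partial_i^2f_\lambda(0)\}\Big|\le Cn|b|^3.$$

Consequently, for all $b$,

$$\Big|\mathrm ED(b,\lambda)+\frac n2b^TH_n(\lambda)b\Big|\le Cn|b|^3. \tag{A4}$$

*Step 2: concentration.* Let $x'$ be an independent copy of $x$. By (A1),

$$|D-D^{(i)}|\le|x_i-x_i'|\big\{|\partial_if_\lambda(x)-\partial_if_\lambda(0)|+C|x_i-x_i'|\big\},$$

and $|\nabla f_\lambda(x)-\nabla f_\lambda(0)|\le C|x|$. Hence

$$\Big\{\sum_i(D-D^{(i)})^2\Big\}^{1/2}\le C\max_i|x_i-x_i'|\,(|x|+|x'|).$$

Take $q=L+2$. The two random factors have $L_{2q}$ norms at most $Cn^{1/(2q)}|b|$ and $C\sqrt n|b|$. The moment Efron–Stein and Markov inequalities give, for each $\delta>0$,

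$$\mathrm P(|D-\mathrm ED|>\delta n|b|^2)\le C_\delta\,n^{-(L+1)/2}. \tag{A5}$$

*Step 3: uniformity.* Let $M_n=1+n^{-1}\sum_i|V_i|^2$, so that $\mathrm EM_n\le C$. By (A1) and (A2),

$$|\nabla_bD|\le CM_nn|b|,\qquad|D(b,\lambda)-D(b,\lambda')|\le CM_nn|b|\,|\lambda-\lambda'|. \tag{A6}$$

Cover $\mathcal L$ by a net of mesh $\delta n^{-1/2}$. Using dyadic shells, cover the unit ball so that each $b$ is within $\delta(n^{-1/2}+|b|)$ of a net point. The product net has at most $C_\delta n^{L/2}\log n$ points.

By (A5), with probability tending to one, $|D-\mathrm ED|\le\delta n|b|^2$ at all net points. By (A6), it follows that $|D-\mathrm ED|\le C\delta M_n(1+n|b|^2)$ everywhere. Since $\delta$ is arbitrary, this and (A4) prove (A3).

*Step 4: continuity in $\lambda$.* Boundedness of $H_n(\lambda)$ follows from (A1). Equations (A4) and (A6), applied with $|b|=t$, give

$$\|H_n(\lambda)-H_n(\lambda')\|_{\rm op}\le C(t+|\lambda-\lambda'|/t)\qquad\text{for all }t>0.$$

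Take $t=|\lambda-\lambda'|^{1/2}$. Finally, (A2) and the Marcinkiewicz–Zygmund inequality give $\|\Delta_n(\lambda)-\Delta_n(\lambda')\|_{2q}\le C|\lambda-\lambda'|$. Since $2q>L$ and $\Delta_n(\lambda)$ has bounded variance, Kolmogorov's criterion gives the remaining claims. □

**Lemma A3.** *Assume Conditions A and B. The following bounds hold uniformly over $\beta_{\rm o}+b\in\mathcal B$.*

(i) *Uniformly in $\lambda\in\mathcal L$, $G_n\le o_{\rm P}(n)$ under B1, and $G_n\le Cn\operatorname{diam}(\mathcal B)^2+o_{\rm P}(n)$ under B2.*

(ii) *If $H_n(\lambda_n)\succeq\mathbf I_d/(2K)$, there is $\delta_0>0$, not depending on $\mathcal B$, such that $G_n(b,\lambda)\le O_{\rm P}(1)-cn|b|^2$ uniformly for $|\lambda-\lambda_n|\le\delta_0$.*

**Proof.** Under B2, Part (i) follows from (A3). Under B1, Lemma A2 gives $G_n=O_{\rm P}(1)$ on $|b|\le n^{-1/2}$. Concavity and $G_n(0,\lambda)=0$ then give $G_n\le O_{\rm P}(\sqrt n)$ on the whole set.

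For Part (ii), choose $\delta_0$ so that $H_n(\lambda)\succeq\mathbf I_d/(4K)$ for $|\lambda-\lambda_n|\le\delta_0$. On a small fixed ball $|b|\le\delta_1$, the quadratic term in (A3) dominates the cubic term, which gives the claim there. This covers B2. Under B1, concavity extends the bound on the sphere $|b|=\delta_1$ to $G_n\le-cn|b|$ outside it, with probability tending to one. This suffices because $\mathcal B$ is bounded. □

**Proof of Theorem 2.** We use C1 only through the consequence $H_n-\Omega_n(\lambda_n)\to0$ of (9). Put $\Delta=\Delta_n(\lambda_n)$. Since the $\partial_if_\lambda$ are bounded, Lyapunov's theorem gives

$$H_n^{-1/2}\Delta\xrightarrow{\mathcal D}N(0,\mathbf I_d). \tag{A7}$$

Define

$$Q_n(t)=t^T\Delta-\tfrac12t^TH_nt,\qquad P_n(t)=\max_\lambda\ell_n(\beta_{\rm o}+t/\sqrt n,\lambda)-\ell_n(\beta_{\rm o},\lambda_n).$$

By C3 and Lemma A3(i), values with $|\lambda-\lambda_n|\ge\delta_0$ contribute at most $-cn$ to the maximum defining $P_n$. Under B2, this uses the smallness of $\mathcal B$. Lemma A3(ii) controls the other values. Hence, on the whole parameter set,

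$$P_n(t)\le O_{\rm P}(1)-c|t|^2. \tag{A8}$$

For bounded $t$, $G_n(t/\sqrt n,\lambda)=O_{\rm P}(1)$ uniformly in $\lambda$. By C3, the maximizing $\lambda$ is therefore $\lambda_n+o_{\rm P}(1)$. Lemma A2 and $\ell_n(\beta_{\rm o},\lambda)\le\ell_n(\beta_{\rm o},\lambda_n)$ give $P_n\le Q_n+o_{\rm P}(1)$. Taking $\lambda=\lambda_n$ gives the reverse inequality. Thus

$$P_n(t)=Q_n(t)+o_{\rm P}(1)\quad\text{uniformly on bounded sets}. \tag{A9}$$

Equations (A8) and (A9) imply $\sqrt n(\widehat\beta-\beta_{\rm o})=H_n^{-1}\Delta+o_{\rm P}(1)$. With (A7), this proves Part (i).

For Part (ii), divide $e^{\ell_n}$ by $e^{\ell_n(\beta_{\rm o},\lambda_n)}$. Integrating over $|b|\le n^{-1/2}$ and $|\lambda-\lambda_n|\le1/n$, and using (A2), shows that the normalizing constant is at least

$$n^{-d/2-L}e^{-O_{\rm P}(1)}. \tag{A10}$$

By C3 and Lemma A3, each region $|\lambda-\lambda_n|\ge\delta$ has exponentially small posterior mass. The posterior therefore concentrates on $|\lambda-\lambda_n|\le\delta_n$ for some $\delta_n\to0$.

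Uniformly over these $\lambda$, the conditional density of $t=\sqrt n\,b$ is proportional to a function that equals $\exp\{Q_n(t)+o_{\rm P}(1)\}$ on bounded sets and is at most $\exp\{O_{\rm P}(1)-c|t|^2\}$ everywhere. Its total variation distance from $N(H_n^{-1}\Delta,H_n^{-1})$ thus tends to zero uniformly in $\lambda$. Mixing over $\lambda$ and recentering at $\widehat\beta$ completes the proof. □

**Proof of Theorem 3.** The constraint (2) reads $\mathrm At=-h$. By (A8) and (A9),

$$\Lambda_n=2\Big\{\max_tQ_n-\max_{\mathrm At=-h}Q_n\Big\}+o_{\rm P}(1)=(\mathrm AH_n^{-1}\Delta+h)^T(\mathrm AH_n^{-1}\mathrm A^T)^{-1}(\mathrm AH_n^{-1}\Delta+h)+o_{\rm P}(1).$$

Lemma A2 gives $\widehat H-H_n\xrightarrow{\rm P}0$, so $W_n$ has the same expansion. Apply (A7). □

**Proof of Theorem 4.** By Lemmas A2 and A3(ii), Equations (A8) and (A9) hold for $G_n(t/\sqrt n,\lambda_n)$ in place of $P_n(t)$, without C3. The statistic therefore equals $\Delta^TH_n^{-1}\Delta+o_{\rm P}(1)$. Apply (A7). □

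**Proof of Theorem 5.** Conditions B1 and C1 are immediate. Put $N=\dim S_n$, $n'=n-N$ and $\tau_-=48/\{(1-\kappa)\omega^2\}$.

*Step 1: the maximizer is interior.* Let $U$ have i.i.d. Laplace coordinates with rate $\omega$, and let $\Pi$ be the projection onto $S_n^\perp$. After adding to $\ell_n$ a constant free of $\tau$,

$$e^{\ell_n(\beta_{\rm o},\tau)}=(2\pi\tau)^{-n'/2}\,\mathrm E_U\exp\{-|\Pi(R-U)|^2/(2\tau)\}.$$

The logarithm is $\omega$-Lipschitz in $R$ for $|\cdot|_1$. Removing $R^{(2)}$ and applying Jensen's inequality gives, for $\omega\ge1$,

$$\ell_n(\beta_{\rm o},1)\ge-Cn-\omega a_1n/8,$$

where $C$ does not depend on $\omega$.

If $|U|_1\le a_1n/2$, then (10) gives $|\Pi(R-U)|\ge a_1\sqrt n/2$. Also, $\mathrm P(|U|_1>a_1n/2)\le2^ne^{-\omega a_1n/4}$ by Markov's inequality. For large $\omega$, it follows that

$$\ell_n(\beta_{\rm o},\tau_-)\le n(C\log\omega-\omega a_1/4)<\ell_n(\beta_{\rm o},1).$$

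Finally, $\ell_n(\beta_{\rm o},\tau_+)\le-(n'/2)\log(2\pi\tau_+)<\ell_n(\beta_{\rm o},1)$ for large $\tau_+$. Thus $\lambda_n$ is interior.

*Step 2: a pointwise inequality.* Rescale so that $\lambda_n=1$. The Laplace rate becomes $\bar\omega=\omega\sqrt{\lambda_n}$, and $\bar\omega^2\ge48/(1-\kappa)$. Write $\rho(e)$ for the resulting loss. Let $U_e$ have density proportional to $\exp\{-\bar\omega|u|-(e-u)^2/2\}$. Then

$$\rho'(e)=e-\mathrm EU_e=\bar\omega\,\mathrm E\operatorname{sign}(U_e),\qquad\rho''(e)=1-\operatorname{var}(U_e)\in(0,1].$$

If $|e|\le\bar\omega/2$, then $|U_e|$ is stochastically smaller than an exponential variable of rate $\bar\omega/2$, so $\mathrm EU_e^2\le8/\bar\omega^2$. If $|e|>\bar\omega/2$, monotonicity gives $|\rho'(e)|\ge\bar\omega/2-\sqrt8/\bar\omega\ge\bar\omega/4$. In both cases,

$$1-\rho''(e)\le\{8+16\rho'(e)^2\}/\bar\omega^2. \tag{A11}$$

*Step 3: the information.* Let $\langle\cdot\rangle$ denote expectation under the density on $S_n$ proportional to $\exp\{-\sum_i\rho(R_i-s_i)\}$. Write $\rho_i'$ and $\rho_i''$ for the derivatives at $R_i-s_i$. Stationarity in (8) says that $\sum_i\langle\rho_i'^2\rangle=\sum_i\langle\rho_i''\rangle\le n$. By (A11),

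$$\sum_i\langle\rho_i''\rangle\ge n-24n/\bar\omega^2\ge n-(1-\kappa)n/2.$$

Let $\mathsf E=\operatorname{diag}(\rho_i'')$, and let $\Pi_{\mathsf E}$ be the orthogonal projection onto $\mathsf E^{1/2}S_n$. The Brascamp–Lieb inequality, summed over $i$, gives

$$\sum_i\big(\langle\rho_i'^2\rangle-\langle\rho_i'\rangle^2\big)\le\langle\operatorname{tr}(\mathsf E\Pi_{\mathsf E})\rangle\le N.$$

Since $\partial_if(0)=\langle\rho_i'\rangle$, we obtain $\sum_i\{\partial_if(0)\}^2\ge(1-\kappa)n/2$. Undoing the rescaling proves Part (i).

*Step 4: Part (ii).* Condition on the $T_i$, and let $B_0$ bound the error density. By linear programming, some $\ell_1$-nearest point of $S_n$ agrees with $R$ on a set of $N$ coordinates that determines it. There are at most $2^n$ such sets. Given the errors on one of them, the other $n'$ residuals are independent with densities bounded by $B_0$. The volume of an $\ell_1$ ball then gives

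$$\mathrm P\Big(\min_{s\in S_n}|R-s|_1<a_1n\Big)\le2^n\frac{(2a_1nB_0)^{n'}}{n'!}\le2^n\Big(\frac{2\mathrm ea_1B_0}{1-\kappa}\Big)^{n'}.$$

This tends to zero for small $a_1$. For the second half of (10), take $R^{(2)}_i=\epsilon_i\mathrm I(|\epsilon_i|>t)$, with $t$ so large that $\mathrm E|R^{(2)}_i|<a_1/8$. Apply the law of large numbers. □

**Proof of Theorem 6.** Let $p_\tau$ be the Cauchy density of scale $\gamma\le1$ convolved with $\varphi_\tau$. For $r\in\mathbb R^M$, put

$$F_\tau(r)=\int\prod_{i=1}^Mp_\tau(r_i-s)\,ds.$$

Up to a constant, $\ell_n(\beta_{\rm o},\tau)$ is the sum of $\log F_\tau$ over the blocks of $R$. Condition B2 holds. Call $r$ *good* if all its pairwise distances lie in $[a_1,a_2]$.

*Part (i).* Restricting the convolution to a unit interval for either summand gives

$$p_1(e)\ge c\gamma/(1+e^2),\qquad p_1(e)\ge\varphi_1(|e|+1)/2.$$

Hence $p_1\ge c\gamma p_0$, and so $F_1\ge(c\gamma)^MF_0$ everywhere. For good $r$, we have $F_1(r)\ge c$ uniformly in $\gamma$. We also have $F_0(r)\le C\gamma^{M-1}$, because every $s$ is at distance at least $a_1/2$ from all but one coordinate. Since $\frac34(M-1)-\frac14M\ge\frac14$, the block average of $\log(F_1/F_0)$ is at least

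$$\tfrac14\log(1/\gamma)-C,$$

which is positive for small $\gamma$.

Fix such a $\gamma$, and let $\tau\ge1$. The density $\varphi_\tau$ is at most a constant times the Cauchy density of scale $\sqrt\tau$. Hence $p_\tau\le C_\gamma\sqrt\tau\,p_1$, and $F_\tau\le C_\gamma\tau^{M/2}F_1$ everywhere. Also $F_\tau\le\tau^{-(M-1)/2}$, which we use on the good blocks. The block average of $\log(F_\tau/F_1)$ is therefore at most

$$C_\gamma-\tfrac18\log\tau.$$

This is negative at a large $\tau_+$, so $\lambda_n$ is interior.

The density $p_\tau$ is a scale mixture of centered normal densities. Thus $F_\tau$ is a positive mixture of functions $\exp(-r^TQr/2)$, where $Q\succeq0$ has the constant vectors as its kernel. Consequently $r^T\nabla F_\tau(r)<0$ for nonconstant $r$. The good vectors form a compact set modulo constants, so

$$|\nabla\log F_\tau(r)|\ge c\quad\text{for good }r\text{ and }0\le\tau\le\tau_+. \tag{A12}$$

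This gives C2, and C1 is immediate.

*Part (ii).* Condition A holds, since bounded variation makes the distance in A2 of order $O(1)$. Choose $a_1,a_2$ so that a block $\boldsymbol\epsilon$ of errors is good with probability at least $3/4$. Choose $\gamma$ and $\tau_+$ as in Part (i).

*Step 1: the information identity.* For this loss, each $\xi_i(0)$ is bounded, is Lipschitz in $\tau$ and in its block of $R$, and is unchanged when a constant is added to that block. Replacing $R$ by the errors therefore changes $\sum_i\xi_i(0)\Sigma_i$ and $\sum_i\xi_i(0)$ by $O(1)$.

After this replacement, and given the $T_i$, the $\xi_i(0)$ have a common mean by exchangeability and are independent across blocks. With $\bar\Sigma=n^{-1}\sum_i\Sigma_i$, Chebyshev's inequality and a finite net in $\tau$ give

$$\sup_\tau\Big\|\frac1n\sum_i\xi_i(0)(\Sigma_i-\bar\Sigma)\Big\|_{\rm op}\xrightarrow{\rm P}0.$$

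By (8), $\Omega_n(\tau)-H_n(\tau)\xrightarrow{\rm P}0$ uniformly over the interior stationary points of $\ell_n(\beta_{\rm o},\cdot)$. This replaces C1.

*Step 2: finitely many population maxima.* Put $\psi_\tau=\log(F_\tau/F_0)$ and $\Psi(\tau)=\mathrm E\psi_\tau(\boldsymbol\epsilon)$. On $[0,\tau_+]$, the functions $\psi_\tau$ are bounded and Lipschitz in $\tau$, uniformly in $r$. The bounds of Part (i) give $\Psi(1)>\max\{\Psi(0),\Psi(\tau_+)\}$.

Since $\log p_0$ is $1/\gamma$-Lipschitz, for complex $\tau$ near $\tau_0>0$,

$$\sup_e|p_\tau(e)/p_{\tau_0}(e)-1|\le C\int|\varphi_\tau(u)-\varphi_{\tau_0}(u)|\,e^{|u|/\gamma}\,du.$$

The right side tends to zero as $\tau\to\tau_0$. Thus $|F_\tau/F_{\tau_0}-1|\le1/2$ on a complex neighborhood of $\tau_0$, uniformly in $r$, and $\Psi$ is analytic on $(0,\infty)$. It therefore has finitely many maximizers $\tau^{(j)}$ on $\mathcal L$, all interior.

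Surround them by disjoint closed intervals $\mathcal L_j$. With $J=n/M$, we have, uniformly in $\tau$,

$$\ell_n(\beta_{\rm o},\tau)-\ell_n(\beta_{\rm o},0)=J\Psi(\tau)+\sqrt J\,\mathbb G_n(\tau)+O(1). \tag{A13}$$

Here $\mathbb G_n$ is the empirical process of the Lipschitz class $\{\psi_\tau\}$, which converges to a continuous Gaussian process [23].

It follows that, on each $\mathcal L_j$, the maximizer is interior and C3 holds. All but $O(1)$ blocks have oscillation of $\eta^{\rm o}$ below $a_1/2$. Thus (A12), with a slightly wider interval of distances, gives C2. By Step 1, the conclusions of Theorems 2 and 3 hold with each $\mathcal L_j$ in place of $\mathcal L$.

*Step 3: one interval dominates.* By (A13), the maximum of its left side over $\mathcal L_j$ is

$$J\max\Psi+\sqrt J\,\mathbb G_n(\tau^{(j)})+o_{\rm P}(\sqrt n).$$

For $j\ne l$, the function $\log(F_{\tau^{(j)}}/F_{\tau^{(l)}})$ is real analytic in $r$. It is not constant. Indeed, $F_\tau$ is the joint density of the differences of $M$ independent draws from $p_\tau$, and one such difference has characteristic function $\exp(-2\gamma|t|-\tau t^2)$.

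Since $\boldsymbol\epsilon$ has a density, $\mathbb G_n(\tau^{(j)})-\mathbb G_n(\tau^{(l)})$ has a nondegenerate normal limit. With probability tending to one, a single interval therefore exceeds all the others by at least $n^{1/4}$. Its index is $\mathcal F_n$-measurable.

By (A8)–(A10), the other intervals affect neither of the maxima in $\Lambda_n$ and carry vanishing posterior mass. For small $\mathcal B$, (A13) and Lemma A3(i) give the same conclusion for $\mathcal L\setminus\bigcup_j\mathcal L_j$. The conclusions on each $\mathcal L_j$ hold conditionally on $\mathcal F_n$, so they hold on the dominant interval, and hence on $\mathcal L$. □
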